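\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclarePairedDelimiter\norm{\|}{\|}
\DeclareMathOperator{\arcsinh}{arcsinh}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pt}{\mathcal P_2}
\newcommand{\D}{\mathop{}\!\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multistep Consistency Models:\\ An Elementary Proof of the Stability and Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multistep consistency models generate samples by alternating noising and
denoising. Spagnoletti et al.\ recently bounded the Wasserstein error of this
procedure for every noise schedule, with explicit constants for strongly
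log-concave and semi-log-concave targets. Their constants rest on a theorem of
Conforti, which is proved by coupling two diffusions by reflection. We prove the
same result, with the same hypotheses and constants, by calculus alone. The score
of the smoothed target is compared with the score of a mixture of two Gaussians
on the line, using the two-point maximum principle of Andrews and Clutterbuck.
The argument is short because we penalize by the reciprocal of the density. This
function solves the same linear equation as the score, and it dominates the score
wherever the density is small. As a result, the proof needs no stochastic
calculus, no boundary regularity theory and no smoothing of the potential.
\end{abstract}

\section{Introduction}
A consistency model (CM) \citep{song2023} approximates the map that carries a
noisy sample back to the data along the probability-flow ODE \citep{song2021}.
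It is often applied several times, with fresh noise added before each
application. Each round can shrink the error left by earlier rounds, and each
adds an error of its own.

The main result of \citet{source} quantifies these two effects in three stages.
An error recursion bounds the distance to the target in terms of stability and
approximation constants (their Proposition~3.1). An ODE estimate expresses these
constants through the curvature of the smoothed target (their Theorem~3.3).
Finally, a curvature condition on the target itself makes the constants explicit
(their Theorem~3.6, which contains their Corollary~3.4). The difficulty lies in
the last stage, where one must follow a weak form of convexity through Gaussian
smoothing. For this they invoke \citet[Theorem~2.1]{conforti}.

We collect the three stages in Theorem~\ref{thm:main} and prove all of them.
\begin{itemize}[leftmargin=*,itemsep=2pt]
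\item \textbf{Curvature from the second-derivative test.}
One application of the maximum principle (Lemma~\ref{lem:curv}) replaces
Conforti's theorem and the reduction to it. It also covers strongly log-concave
targets, for which the original proof cites a second external theorem. This is
the main simplification.
\item \textbf{Flow stability from a monotone quantity.}
The ODE estimate remains a Gr\"onwall argument. Truncating the curvature lets us
integrate directly from time zero (Lemma~\ref{lem:flow}). The error recursion
takes only a few lines, and we keep its original proof.
\item \textbf{Meaning of the constants.}
The contraction factor turns out to be a ratio of two values of a
Gaussian-mixture density, and this mixture attains the denoising stability
constant.
\end{itemize}

\paragraph{Relation to existing work.}
Theorem~\ref{thm:main} is due to \citet{source}, whose recursion builds on
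\citet{lyu}. The passage from curvature along a heat flow to a Lipschitz bound on
its flow map goes back to \citet{kim}; see also \citet{mikulincer}. The estimate
in Lemma~\ref{lem:curv} is due to \citet[Theorem~2.1 and Lemma~3.1]{conforti}. It
was generalized by \citet{chaintron} and applied to probability-flow ODEs by
\citet{kremling}.

The argument closest to ours is that of \citet[Theorem~4.1]{andrews}, for the
Dirichlet heat equation on a bounded convex domain. We take from them the
two-point function, the comparison with a one-dimensional solution and the
directions of differentiation. These directions are the infinitesimal form of
coupling by reflection; compare \citet{gong}. The equation for a ratio of heat
solutions is classical \citep[Proposition~3.1]{andrews}. What we add is the
penalty $1/p$, where $p$ is the heat flow on $\R^d$ of a cut-off target. We have
not found this device in earlier proofs. Appendix~\ref{app:compare} lists the
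steps it removes.

\section{Background}
\paragraph{Notation.}
Write $\Pt$ for the probability measures on $\R^d$ with finite second moment,
$W_2$ for the quadratic Wasserstein distance and $\Phi_\#\rho$ for the image of
$\rho$ under a map $\Phi$. A measure and its density share one symbol. The
density of $\mathcal N(0,r^2\Id)$ is $\kappa_r$. The target is $\pi\in\Pt$, and
for $r>0$ we put $\pi_r=\kappa_r*\pi$ and $f_r=-\log\pi_r$.

\paragraph{Diffusion models.}
Let $N_t(\rho)$ be the law of $\alpha_tX+\sigma_tZ$, where $X\sim\rho$ and
$Z\sim\mathcal N(0,\Id)$ are independent. Put $\gamma_t=\sigma_t/\alpha_t$. The
noised target $\varpi_t=N_t(\pi)$ has density
$\alpha_t^{-d}\pi_{\gamma_t}(x/\alpha_t)$, and the probability-flow ODE is
\begin{equation}\label{eq:ode}
  \dot x_t=\frac{\dot\alpha_t}{\alpha_t}\,x_t
   -\alpha_t\sigma_t\dot\gamma_t\,\nabla\log\varpi_t(x_t).
\end{equation}
Its backward flow from time $t$ to time $s$ is denoted by $\Phi_{t\to s}$. The
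\emph{approximate ODE} is \eqref{eq:ode} with $\nabla\log\varpi_t(x)$ replaced by
$\alpha_t^{-1}\widetilde s(x/\alpha_t,\gamma_t)$, for a given field
$\widetilde s$. Its score error is
\[
  e_r:=\sup_{x\in\R^d}\norm{\widetilde s(x,r)-\nabla\log\pi_r(x)}.
\]

\paragraph{Consistency models.}
A CM supplies an approximation $\widetilde\Phi_{t\to0}$ of $\Phi_{t\to0}$. The
two maps act on laws by $D_t(\rho)=(\Phi_{t\to0})_\#\rho$ and
$\widetilde D_t(\rho)=(\widetilde\Phi_{t\to0})_\#\rho$. One exact sampling step
is $\mathcal L_t=D_t\circ N_t$, and one learned step is
$\widetilde{\mathcal L}_t=\widetilde D_t\circ N_t$. Given $\rho_0\in\Pt$ and
levels $t_1,\dots,t_n>0$, in any order and possibly repeated, the sampler
produces the laws $\rho_k=\widetilde{\mathcal L}_{t_k}(\rho_{k-1})$.

\section{Main results}
\subsection{Error and stability of multistep sampling}
The following assumptions involve finite constants $R_t,L_t,E_t\ge0$. Each is
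required for all $t>0$ and $\rho,\rho'\in\Pt$.
\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=*,itemsep=1pt]
\item $\mathcal L_t(\pi)=\pi$.
\item $W_2(N_t(\rho),N_t(\rho'))\le R_t\,W_2(\rho,\rho')$.
\item $W_2(D_t(\rho),D_t(\rho'))\le L_t\,W_2(\rho,\rho')$.
\item $W_2(\mathcal L_t(\rho),\widetilde{\mathcal L}_t(\rho))\le E_t$.
\end{enumerate}
\citet{source} verify them under the following hypothesis on the flows.
\begin{enumerate}[label=\textbf{F.},leftmargin=*]
\item The functions $\alpha$ and $\gamma$ are absolutely continuous on each
sampling interval $[0,t]$ and positive at positive times. Moreover $\alpha_0=1$,
$\gamma_0=0$ and $\gamma$ is nondecreasing. Both ODEs have Borel backward flow
maps. From every terminal state, their trajectories are continuous on $[0,t]$ and
locally absolutely continuous on $(0,t]$. The map $\widetilde\Phi_{t\to0}$ is the
flow of the approximate ODE.
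\end{enumerate}
Their explicit constants concern targets $\pi=e^{-f}$ with $f\in C^1(\R^d)$ such
that, for some $m>0$ and $\ell\ge0$,
\begin{equation}\label{eq:weak}
  \ip{\nabla f(x)-\nabla f(y)}{x-y}
  \ge mu^2-2\sqrt\ell\,u\tanh(\sqrt\ell\,u/2),
  \qquad u=\norm{x-y},
\end{equation}
for all $x,y\in\R^d$. Strongly log-concave targets correspond to $\ell=0$.

\begin{theorem}[\citealp{source}]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $D_t,\widetilde D_t:\Pt\to\Pt$ be any maps for which A1--A4 hold. Put
$q_t=R_tL_t$ and $Q_{k,j}=\prod_{i=k}^jq_{t_i}$, an empty product being $1$. Then
$\mathcal L_t$ is $q_t$-Lipschitz for $W_2$, and
\begin{equation}\label{eq:bound}
  W_2(\rho_n,\pi)\le Q_{1,n}W_2(\rho_0,\pi)+\sum_{k=1}^nQ_{k+1,n}E_{t_k}.
\end{equation}
If $\xi\in(0,1)$ satisfies $q_{t_k}E_{t_{k-1}}\le\xi E_{t_k}$ for $2\le k\le n$,
then the sum is at most $E_{t_n}(1-\xi^n)/(1-\xi)\le E_{t_n}/(1-\xi)$.

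\item Assume F. Suppose that $\nabla^2f_r\succeq\mu_r\Id$ and $e_r<\infty$ for
all $r>0$, that $\mu_r$ and $e_r$ are measurable in $r$, and that
$r\max\{-\mu_r,0\}$ and $re_r$ are locally integrable on $[0,\infty)$. Put
$G(r)=\exp(-\int_0^ru\mu_u\D u)$, with $e^{-\infty}=0$. Then $D_t$ and
$\widetilde D_t$ preserve $\Pt$, and A1--A4 hold with
\begin{equation}\label{eq:general}
  R_t=\alpha_t,\qquad L_t=\frac{G(\gamma_t)}{\alpha_t},\qquad
  E_t=\int_0^{\gamma_t}re_rG(r)\D r.
\end{equation}

\item Assume F, and let $\pi=e^{-f}$ with $f\in C^1$ satisfying \eqref{eq:weak}.
Suppose that $e_r$ is measurable and $e_r\le M_0+M_1/r$ for all $r>0$, where
$M_0,M_1\ge0$. Put
\[
  A(r)=\exp\frac{\ell r^2}{2(1+mr^2)},\qquad
  B(r)=\frac{M_0}{m}\big(\sqrt{1+mr^2}-1\big)
       +\frac{M_1}{\sqrt m}\arcsinh(\sqrt m\,r).
\]
Then A1--A4 hold, and (a) applies, with
\begin{equation}\label{eq:explicit}
  R_t=\alpha_t,\qquad
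  L_t=\frac{A(\gamma_t)}{\alpha_t\sqrt{1+m\gamma_t^2}},\qquad
  E_t=A(\gamma_t)B(\gamma_t).
\end{equation}
Here $q_t<1$ exactly when $\ell\gamma_t^2/(1+m\gamma_t^2)<\log(1+m\gamma_t^2)$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:main} derives the theorem from the two lemmas of
Appendix~\ref{app:lemmas}.

\subsection{A Gaussian mixture, and tightness of the stability constant}
The proof of (c) compares $\pi$ with the following law on the line and its
smoothings:
\begin{equation}\label{eq:mixture}
  g_r=\tfrac12\,\mathcal N\Big(\frac{\sqrt\ell}{m},\frac1m+r^2\Big)
     +\tfrac12\,\mathcal N\Big(-\frac{\sqrt\ell}{m},\frac1m+r^2\Big),
  \qquad r\ge0.
\end{equation}
With $c=1+mr^2$, the density $g_r(z)$ is proportional to
$e^{-mz^2/(2c)}\cosh(\sqrt\ell\,z/c)$. Evaluating \eqref{eq:mixture} at the
origin shows that the factor in (c) is
\[
  q_t=g_{\gamma_t}(0)/g_0(0).
\]
Thus the theorem certifies contraction precisely when smoothing has raised the
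density midway between the two components.

The constant $L_t$ in \eqref{eq:explicit} cannot be lowered. Take
$\pi=g_0\otimes\mathcal N(0,m^{-1}\Id_{d-1})$. It satisfies \eqref{eq:weak},
because the term subtracted there is nondecreasing in $u$ and, for $a\ge b$,
\[
  \tanh a-\tanh b=\frac{2\sinh(a-b)}{\cosh(a+b)+\cosh(a-b)}
  \le2\tanh\frac{a-b}2 .
\]
Its scores are smooth and uniformly Lipschitz, so the exact flow exists. This
flow acts coordinatewise and fixes the origin. By change of variables, its first
coordinate has slope $\alpha_t^{-1}g_{\gamma_t}(0)/g_0(0)=L_t$ there. Dirac
masses near the origin therefore violate A3 for any smaller constant.

\section{Conclusion}
The error bound of \citet{source}, including its explicit constants, follows from
the triangle inequality, Gr\"onwall's argument and the second-derivative test.
Strongly log-concave and semi-log-concave targets are handled by the same
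computation, with a mixture of two Gaussians as the extremal case. We have not
revisited their complementary guarantee for trained networks, which does not use
Conforti's theorem.

\begin{thebibliography}{99}
\bibitem[Andrews and Clutterbuck(2011)]{andrews}
B.~Andrews and J.~Clutterbuck. Proof of the fundamental gap conjecture.
\emph{J. Amer. Math. Soc.}, 24:899--916, 2011. arXiv:1006.1686.

\bibitem[Chaintron et~al.(2025)]{chaintron}
L.-P.~Chaintron, G.~Conforti and K.~Eichinger. Propagation of weak log-concavity
along generalised heat flows via Hamilton--Jacobi equations. arXiv:2508.07931,
2025.

\bibitem[Conforti(2024)]{conforti}
G.~Conforti. Weak semiconvexity estimates for Schr\"odinger potentials and
logarithmic Sobolev inequality for Schr\"odinger bridges.
\emph{Probab. Theory Related Fields}, 189, 2024. arXiv:2301.00083.

\bibitem[Gong et~al.(2013)]{gong}
F.~Gong, H.~Li and D.~Luo. A probabilistic proof of the fundamental gap
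conjecture via the coupling by reflection. arXiv:1303.2459, 2013.

\bibitem[Kim and Milman(2012)]{kim}
Y.-H.~Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via
(reverse) heat flow. \emph{Math. Ann.}, 354, 2012. arXiv:1002.0373.

\bibitem[Kremling et~al.(2025)]{kremling}
G.~Kremling, F.~Iafrate, M.~Taheri and J.~Lederer. Non-asymptotic error bounds
for probability flow ODEs under weak log-concavity. arXiv:2510.17608, 2025.

\bibitem[Lyu et~al.(2024)]{lyu}
J.~Lyu, Z.~Chen and S.~Feng. Sampling is as easy as keeping the consistency:
convergence guarantee for consistency models. In \emph{ICML}, 2024.

\bibitem[Mikulincer and Shenfeld(2022)]{mikulincer}
D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation
along heat flows. arXiv:2201.01382, 2022.

\bibitem[Ni(2011)]{ni}
L.~Ni. Estimates on the modulus of expansion for vector fields solving nonlinear
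equations. arXiv:1107.2351, 2011.

\bibitem[Saumard and Wellner(2014)]{saumard}
A.~Saumard and J.~A.~Wellner. Log-concavity and strong log-concavity: a review.
\emph{Statistics Surveys}, 8:45--114, 2014.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole.
Score-based generative modeling through stochastic differential equations. In
\emph{ICLR}, 2021.

\bibitem[Song et~al.(2023)]{song2023}
Y.~Song, P.~Dhariwal, M.~Chen and I.~Sutskever. Consistency models. In
\emph{ICML}, 2023.

\bibitem[Spagnoletti et~al.(2026)]{source}
A.~Spagnoletti, A.-L.~Haji-Ali, A.~Almansa, A.~Oliviero Durmus, E.~Moulines and
M.~Pereyra. Iterating consistency models: stability, error bounds and noise
schedules. arXiv:2610.03414, 2026.
\end{thebibliography}

\appendix
\section{Curvature of the smoothed target and stability of trajectories}
\label{app:lemmas}
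Let $p>0$ and $h$ solve the heat equation $\partial_\tau=\frac12\Delta$, and let
$S=\nabla p/p$ be the score of $p$. Expanding
$(\partial_\tau-\frac12\Delta)(p\cdot h/p)=0$ by the product rule gives
$\mathcal K(h/p)=0$, where
\[
  \mathcal K:=\partial_\tau-\ip{S}{\nabla}-\tfrac12\Delta .
\]
The choices $h=\partial_ip$ and $h=1$ yield
\begin{equation}\label{eq:K}
  \mathcal KS=0,\qquad \mathcal K(1/p)=0.
\end{equation}

\begin{lemma}[Curvature of the smoothed target]\label{lem:curv}
Let $\pi=e^{-f}$ be a probability density with $f\in C^1$ satisfying
\eqref{eq:weak}. Then, for every $r>0$,
\[
  \nabla^2f_r\succeq\Big(\frac m{1+mr^2}-\frac\ell{(1+mr^2)^2}\Big)\Id .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the two-point function.}
With $g$ as in \eqref{eq:mixture} and $c=1+m\tau$, put
\[
  \phi(\tau,u):=2(\log g_{\sqrt\tau})'(u/2)
  =-\frac{mu}c+\frac{2\sqrt\ell}c\tanh\frac{\sqrt\ell\,u}{2c}.
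\]
Primes on $\phi$ denote derivatives in $u$. We have
\begin{equation}\label{eq:phi}
  \partial_\tau\phi=\phi\phi'+2\phi'',\qquad
  \phi(\tau,0)=0,\qquad -m\le\phi'<\ell .
\end{equation}
The first relation is $\mathcal KS=0$ for the one-dimensional heat solution
$g_{\sqrt\tau}$. The others can be read from the formula.

Fix $r,\varrho,\varepsilon>0$, and define
\[
  p(0,x)=\pi(x)\big(1-\norm x^2/\varrho^2\big)_+^2,\qquad
  p(\tau,\cdot)=\kappa_{\sqrt\tau}*p(0,\cdot)\quad(0<\tau\le r^2).
\]
For $\tau>0$ this is a smooth positive solution of the heat equation. Let
$S=\nabla p/p$. Omitting the argument $\tau$, write
\[
  u=\norm{x-y},\qquad v=(x-y)/u,\qquad w=S(x)-S(y),
\]
with $v=0$ when $x=y$. On the set of $(\tau,x,y)$ where $p(x)>0$ and $p(y)>0$,
define
\[
  F:=\ip wv-\phi(\tau,u)-P,\qquad
  P:=\varepsilon e^{\ell\tau}\Big(\frac1{p(x)}+\frac1{p(y)}\Big).
\]
The function $F$ is continuous, since $w$ is continuous and vanishes when $x=y$.
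We shall show that $F<0$. This holds when $x=y$, where $F=-P$. It also holds when
$\tau=0$, because \eqref{eq:weak} and the log-concavity of the cutoff give
$\ip wv\le\phi(0,u)$.

\emph{Step 2: the set $\{F\ge0\}$ is compact.}
The initial datum is $C^1$ with compact support. Hence $p$ and $\nabla p$ are
continuous on $[0,r^2]\times\R^d$ and have Gaussian decay in $x$, uniformly in
$\tau$. The function $H=\norm{\nabla p}+m\norm x\,p$ is therefore continuous and
tends to zero at infinity. It vanishes on
$\{p=0\}=\{\tau=0,\ \norm x\ge\varrho\}$. So $\{H\ge\varepsilon/2\}$ is a compact
set on which $p>0$, and there is $C>0$ such that $H\le Cp+\varepsilon/2$
everywhere. Since $-\phi(\tau,u)\le m\norm x+m\norm y$,
\[
  F\le\frac{H(x)-\varepsilon}{p(x)}+\frac{H(y)-\varepsilon}{p(y)}
   \le2C-\frac\varepsilon2\Big(\frac1{p(x)}+\frac1{p(y)}\Big).
\]
Thus $\{F\ge0\}$ is a closed subset of the compact set where
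$p(x),p(y)\ge\varepsilon/(4C)$.

\emph{Step 3: the set $\{F\ge0\}$ is empty.}
Otherwise, choose a point $(\tau,x,y)$ in it with $\tau$ minimal. By Step~1,
$\tau>0$ and $x\ne y$. As $F<0$ at earlier times, we have $F=0$ and
$\partial_\tau F\ge0$ at this point, and $(x,y)$ maximizes $F(\tau,\cdot,\cdot)$.
Complete $v$ to an orthonormal basis $v,v_2,\dots,v_d$, and freeze the following
vectors of $\R^{2d}$ at their values at this point:
\[
  \zeta_0=(S(x),S(y)),\qquad \zeta_1=(v,-v),\qquad
  \zeta_i=(v_i,v_i)\quad(2\le i\le d).
\]
Let
$\mathcal M=\partial_\tau-\partial_{\zeta_0}-\frac12\sum_{i=1}^d\partial_{\zeta_i}^2$,
evaluated at the chosen point. The first- and second-derivative tests give
$\mathcal MF\ge0$.

On a function of $(\tau,x)$ alone, or of $(\tau,y)$ alone, $\mathcal M$ agrees
with $\mathcal K$. By \eqref{eq:K},
\[
  \mathcal Mw=0,\qquad \mathcal MP=\ell P.
\]
Along the lines through $(x,y)$ with directions $\zeta_1,\dots,\zeta_d$, the
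vector $v$ is locally constant and $u$ is affine, with slopes $2,0,\dots,0$. In
the direction $\zeta_0$ we have $\partial_{\zeta_0}u=\ip wv$ and
$\partial_{\zeta_0}v=(w-\ip wv\,v)/u$. Using \eqref{eq:phi} and $F=0$, we obtain
\begin{align*}
  \mathcal M\ip wv&=-\frac{\norm w^2-\ip wv^2}{u}\le0,\\
  \mathcal M\,\phi(\tau,u)&=\partial_\tau\phi-\phi'\ip wv-2\phi''
     =\phi'\,\big(\phi-\ip wv\big)=-\phi'P.
\end{align*}
Hence $\mathcal MF\le(\phi'-\ell)P<0$, a contradiction.

\emph{Step 4: limits.}
Take $\tau=r^2$ in the inequality $F<0$. Let $\varepsilon\to0$ and then
$\varrho\to\infty$. Since $\kappa_r$ and $\nabla\kappa_r$ are bounded, dominated
convergence gives $p(r^2,\cdot)\to\pi_r$ and $\nabla p(r^2,\cdot)\to\nabla\pi_r$
pointwise. Therefore $\ip{\nabla f_r(x)-\nabla f_r(y)}{v}\ge-\phi(r^2,u)$ for all
$x\ne y$. Divide by $u$ and let $u\to0$ with $y$ and $v$ fixed. The result is
$\nabla^2f_r\succeq-\phi'(r^2,0)\,\Id$, which is the stated bound.
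\end{proof}

\begin{lemma}[Stability of trajectories]\label{lem:flow}
Under the hypotheses of Theorem~\ref{thm:main}(b), the constants in
\eqref{eq:general} are finite. If $(x_s)$ is an exact trajectory and $(y_s)$ an
approximate trajectory on $[0,t]$, then
\[
  \norm{x_0-y_0}\le L_t\norm{x_t-y_t}+E_t .
\]
If both trajectories are exact, the term $E_t$ can be dropped.
\end{lemma}

\begin{proof}
The curves $x_s/\alpha_s$ and $y_s/\alpha_s$ have velocities
$\gamma_s\dot\gamma_s\nabla f_{\gamma_s}(x_s/\alpha_s)$ and
$-\gamma_s\dot\gamma_s\widetilde s(y_s/\alpha_s,\gamma_s)$. Their distance
$h_s=\norm{x_s-y_s}/\alpha_s$ therefore satisfies
\[
  \dot h_s\ge\gamma_s\dot\gamma_s\,(\mu_{\gamma_s}h_s-e_{\gamma_s})
  \qquad\text{for almost every }s\in(0,t].
\]
Where $h_s>0$, this comes from differentiating the norm and using
$\nabla^2f_r\succeq\mu_r\Id$. At almost every zero of $h$, the left side vanishes
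and the right side is nonpositive.

The inequality persists if $\mu$ is replaced by $\min\{\mu,k\}$, for $k\ge0$. Let
$G_k$ be the function $G$ for this truncated curvature. It is absolutely
continuous on $[0,\gamma_t]$, because $r\min\{\mu_r,k\}$ is integrable there. As
$\gamma$ is absolutely continuous and monotone, the function
\[
  s\longmapsto G_k(\gamma_s)\,h_s+\int_0^{\gamma_s}re_rG_k(r)\D r
\]
is continuous on $[0,t]$ and locally absolutely continuous on $(0,t]$. By the
chain rule its derivative is nonnegative almost everywhere. Comparing the
endpoints gives
\[
  h_0\le G_k(\gamma_t)\,h_t+\int_0^{\gamma_t}re_rG_k(r)\D r .
\]
As $k\to\infty$, $G_k$ decreases to $G$, and $G_0$ is bounded on $[0,\gamma_t]$.
Dominated convergence gives the stated inequality with finite constants. For two
exact trajectories, apply the same argument with $e_r=0$.
\end{proof}

\section{Proof of the main theorem}\label{app:main}
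\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By A2 and A3, $\mathcal L_t$ is $q_t$-Lipschitz. With A1 and A4 this gives
\[
  W_2(\widetilde{\mathcal L}_t(\rho),\pi)
  \le E_t+W_2(\mathcal L_t(\rho),\mathcal L_t(\pi))
  \le E_t+q_tW_2(\rho,\pi),
\]
and \eqref{eq:bound} follows by induction. Applying the condition on $\xi$ a
total of $n-k$ times gives $Q_{k+1,n}E_{t_k}\le\xi^{n-k}E_{t_n}$. Sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:flow}, $\Phi_{t\to0}$ is $L_t$-Lipschitz and
$\norm{\widetilde\Phi_{t\to0}-\Phi_{t\to0}}\le E_t$ everywhere. Both maps thus
grow at most linearly, so $D_t$ and $\widetilde D_t$ preserve $\Pt$. To get A2,
noise both members of an optimal coupling with the same $Z$. To get A3, apply
$\Phi_{t\to0}$ to both members of an optimal coupling. To get A4, apply
$\Phi_{t\to0}$ and $\widetilde\Phi_{t\to0}$ to a single sample of $N_t(\rho)$.

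Assumption A1 is the usual transport property of \eqref{eq:ode}
\citep{song2021}, and we recall why it holds. At positive times, $\varpi_s$
solves the continuity equation for the velocity field of \eqref{eq:ode}, which is
smooth in space. So for $0<s<t$ the map $\Phi_{t\to s}$ is injective, and
Liouville's formula gives
$\varpi_s(\Phi_{t\to s}(x))\det\nabla\Phi_{t\to s}(x)=\varpi_t(x)$. Hence
$(\Phi_{t\to s})_\#\varpi_t$ is the restriction of $\varpi_s$ to the image of
$\Phi_{t\to s}$. It has mass one, so it equals $\varpi_s$. Let $s\to0$ and use
the continuity of trajectories to conclude that $(\Phi_{t\to0})_\#\varpi_t=\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\mu_r$ be the lower bound of Lemma~\ref{lem:curv}. It is bounded, and
$re_r\le M_0r+M_1$, so part (b) applies. We compute
\[
  \int_0^ru\mu_u\D u=\frac12\log(1+mr^2)-\frac{\ell r^2}{2(1+mr^2)},
  \qquad\text{so}\qquad G(r)=\frac{A(r)}{\sqrt{1+mr^2}} .
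\]
This gives $L_t$, and also the criterion for $q_t=G(\gamma_t)<1$. Since $A$ is
nondecreasing,
\[
  \int_0^{\gamma_t}re_rG(r)\D r
  \le A(\gamma_t)\int_0^{\gamma_t}\frac{M_0r+M_1}{\sqrt{1+mr^2}}\D r
  =A(\gamma_t)B(\gamma_t).\qedhere
\]
\end{proof}

\section{Comparison with other proofs of the curvature bound}\label{app:compare}
\paragraph{The coupling proof.}
\citet[Appendix~A]{source} subtract a quadratic from $f$ and control the growth
of the remainder. They then apply \citet[Theorem~2.1]{conforti}, reach $\ell=0$
by a further limit, and restore the quadratic by completing a square and
rescaling. For their strongly log-concave corollary they cite
\citet[Theorem~3.7]{saumard}. Conforti's proof constructs a reflection coupling
of two diffusions driven by the score. It applies It\^o's formula to the score,
the distance and the direction between the two processes, and combines the
results into a supermartingale. This is done for $C^3$ potentials with bounded
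Hessian. The general case then requires an approximation by such potentials
within the same convexity class. \citet{chaintron} allow time-dependent
comparison profiles, but they use the same coupling and assume $C^2$ data whose
derivatives grow polynomially.

In Lemma~\ref{lem:curv}, the mixture $g_r$ already contains the quadratic part,
so nothing is subtracted or rescaled, and $\ell=0$ is not a separate case. The
stochastic argument is replaced by the two-line computation in Step~3. The only
approximation of the target is multiplication by an explicit cutoff.

\paragraph{The maximum principle on a bounded domain.}
One could instead smooth and cut off the target, apply
\citet[Theorem~4.1]{andrews} on large balls, and show that the Dirichlet
solutions converge. The proof of that theorem must keep the contact point away
from the boundary, where the score blows up. It does so with Hopf's lemma,
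second-derivative bounds up to the boundary and a five-case analysis (their
Lemmas~4.2 and~4.3). The variant of \citet{ni} also relies on Hopf's lemma and
boundary estimates.

Here the single inequality $H\le Cp+\varepsilon/2$ of Step~2 takes the place of
this analysis. It controls spatial infinity and the edge of the initial support
together, and it uses only one derivative of the data. Because
$\mathcal K(1/p)=0$, the penalty leaves no error terms to estimate in Step~3.

\end{document}
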